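# Learning the Truth from Clicks Alone (and How Many Clicks It Takes)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popularity rankings can amplify a report because few websites carry it. We ask whether a search engine that cannot read websites can undo this *advantage of the fewer*. In the binary model of Germano and Sobbrio, an algorithm that sees only anonymous clicks, and knows no preference or accuracy parameter, does as well in the long run as one that knows which websites are correct. This holds for every split of the $M$ websites between the two signals, even when most are wrong.

We then restrict the ranking's Herfindahl index to at most $1/M+h$, where $h\to0$ and $Mh$ is bounded away from zero. For the worst split, no algorithm that sees only clicks improves on random ranking before $(1-o(1))N^*$ clicks. Here $N^*=\log(1/h)/(\theta^2h)$, and $\theta$ measures how polarized users are. When $Mh\le1/16$, an algorithm that is tuned to $\theta$ and runs popularity ranking *in reverse* approaches the constrained first best, for every split, after $N^*/(1-10Mh)$ clicks.

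**Keywords:** Ranking Algorithm, Advantage of the Fewer, Asymptotic Learning, Experimentation, Misinformation.

## 1 Introduction

Search engines order websites on questions that they cannot settle themselves, and so they rely on clicks. Germano and Sobbrio (2018), henceforth GS, found a basic defect in this practice. When few websites carry a signal, each receives a large part of that signal's audience. A popularity ranking then promotes them, whether or not the signal is correct. Because of this *advantage of the fewer* (AOF), popularity ranking can do worse than random ranking, and more accurate websites can leave users worse informed.

GS remark that a correction should be possible in principle. Germano, Gómez and Le Mens (2019) suggest keeping track of how many websites carry each signal. That requires knowing which websites agree, and it still does not say which are right. We study *content-blind* algorithms, which have neither piece of information, and ask how well the best of them can do. We obtain three results.

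First, in the model of GS, not reading the websites costs nothing in the long run. A simple algorithm attains the efficiency of a search engine that knows which websites are correct. It does so even when most websites are wrong and, under a neutral ranking, most clicks go to them. The reason is that the state of the world is revealed by how many users a ranking can sway.

Second, we determine how many clicks this takes when attention must stay dispersed. Our main result is a worst-case lower bound for all content-blind algorithms, together with an algorithm that nearly meets it. For mild departures from uniform ranking, the two bounds agree asymptotically, including the leading constant. The algorithm learns by demoting each website that is clicked.

Third, the long-run result survives when rankings are ordered lists of at least five websites, with unknown strictly decreasing attention and unknown website appeal. For long lists with bounded appeal, a known bounded attention profile and neither signal rare, order $M\log M$ clicks identify all correct websites. Experiments fixed in advance need at least order $M^2$ in the worst case.

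Two caveats apply. Our rule for deciding which signal is correct uses the preferences and independent private signals of GS, and it need not hold in other models. Also, the lower bound arises at a particular split, where both kinds of website receive the same traffic per site. Other splits can be easier.

**Related Literature.** GS and Germano et al. (2019) establish AOF for particular popularity rules. Analytis et al. (2019) and Zhu et al. (2023) study the convergence of related rules. GS also sketch how sophisticated individuals could infer the state if they knew the websites' contents and the model's parameters. We optimize over algorithms that do not observe contents. Prelec et al. (2017) and Arieli et al. (2020) recover the truth from a mistaken crowd by eliciting beliefs, and Bhadani et al. (2022) use the political composition of audiences. We use only one anonymous click per individual.

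Benson et al. (2016) and Yu et al. (2026) recover groups of substitutes from choice experiments, and we borrow that idea. In a nested logit model, Yu et al. show that logarithmically many non-adaptive assortments suffice and that adaptivity cannot reduce this order. We count individual clicks, for which adaptivity matters a great deal.

Our lower bound limits the growth of information, in the manner of Price and Woodruff (2013), Simchowitz et al. (2018) and Rajaraman et al. (2023). To obtain the leading constant we use a leave-one-out identity familiar from Stein's method (Chatterjee, 2007). The matching algorithm is a stochastic power iteration in the spirit of Oja (1982). Similar logarithmic escape times appear in Ben Arous et al. (2021). Our experiment for lists uses randomized pair swaps, as do Radlinski and Joachims (2006).

Section 2 sets out the model. Section 3 removes AOF, and Section 4 determines the speed of learning. Section 5 treats ordered lists and short-lived websites. Section 6 concludes. Proofs are in the Appendix.

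## 2 The Model

Websites and individuals are as in GS. The ranking algorithm is left free.

### 2.1 Information Structure

The state is $\omega\in\{0,1\}$. Each of $M$ websites, $M$ odd, reports a signal $y_m\in\{0,1\}$. Websites with the same signal form a *class*. Let $L$ be the number of correct websites, $\ell=L/M$ their share, and $y_K$ the majority signal.

GS draw the signals independently with accuracy $q$. We condition on the *realization* $(\omega,y)$. We assume $0<L<M$, since otherwise the ranking cannot affect which signal is read.

Individual $n=1,2,\dots$ has a signal $x_n$ that equals $\omega$ with probability $p$, and a signal $z_n$ that equals $y_K$ with probability $\mu$. All these signals are independent given the realization. We assume $\frac12<p<\mu\le1$, which follows from the assumption $\mu q>p$ in GS.

### 2.2 Individuals

Individual $n$ values website $m$ at
$$v_{n,m}=\frac{\gamma\,\mathbb 1\{y_m=x_n\}+(1-\gamma)\,\mathbb 1\{y_m=z_n\}}{[m]},$$
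where $[m]$ is the size of the class of $m$ and $\gamma\in(0,1)$ is the preference for like-minded news. A *ranking* is a probability vector $r$ on the websites. She clicks on $m$ with probability proportional to $r_mv_{n,m}$. If every website she values has weight zero, she picks one of them uniformly.

Call $b=\gamma\,\mathbb 1\{x_n=\omega\}+(1-\gamma)\,\mathbb 1\{z_n=\omega\}$ her *taste* for the correct signal. Let $R$ be the total weight on correct websites, and define
$$t=\frac{R/\ell}{(1-R)/(1-\ell)},\qquad F(t)=\mathbb E\left[\frac{bt}{bt+1-b}\right].$$
The *tilt* $t$ compares the average weights of the two classes. The strictly increasing function $F$ gives the probability of a correct click. For $0<R<1$, website $m$ is clicked with probability
$$\rho_m=\begin{cases}r_m\,F(t)/R&\text{if }y_m=\omega,\\ r_m\,(1-F(t))/(1-R)&\text{otherwise.}\end{cases}\tag{1}$$

The uniform ranking $\bar r$, which GS call *random ranking*, yields a correct click with probability $d=F(1)=\mathbb E b$. According to whether the majority is right or wrong, $d$ equals
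$$d_+=\gamma p+(1-\gamma)\mu\qquad\text{or}\qquad d_-=\gamma p+(1-\gamma)(1-\mu).$$

### 2.3 Search Engine and Ranking Algorithm

**Definition 1.** An algorithm is *content-blind* if it chooses each ranking as a possibly random function of the earlier rankings and the websites clicked under them.

Let $\mathcal P_n$ be the probability, given the realization, that individual $n$ clicks on a correct website. An individual with $b=0$ never does so. Even a fully informed search engine therefore cannot exceed the *first best*
$$\mathcal P^*=F(\infty)=\begin{cases}1-(1-p)(1-\mu)&\text{if }y_K=\omega,\\ 1-(1-p)\mu&\text{otherwise.}\end{cases}$$

## 3 Content-Blind Ranking and the Advantage of the Fewer

Suppose almost all weight is placed on one website. An individual will still click elsewhere if both of her signals contradict it. Call the probability of this event the *rejection rate* of the website's class.

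**Lemma 1.** *The two rejection rates differ, and their sum is not $\frac12$. If the sum exceeds $\frac12$, the less rejected class is correct. If it is below $\frac12$, the more rejected class is correct.*

The sum is the share of individuals whose two signals agree, and whom no ranking can sway. They are more than half of the population exactly when the majority of websites is right.

This suggests the following *spotlight algorithm*. In stage $j=1,2,\dots$, let $k=\lceil j^{3/2}\rceil$. To *spotlight* $m$ is to show $(1-2^{-k})\mathbf 1_m+2^{-k}\bar r$, where $\mathbf 1_m$ is the $m$th unit vector.

1. Show $\bar r$ to $k$ individuals. Their clicks nominate $k$ websites, with repetition allowed.
2. Spotlight each nominee to $k$ individuals and record the fraction who click elsewhere.
3. If the largest and smallest fractions sum to more than $\frac12$, select a nominee with the smallest. Otherwise select one with the largest.
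4. Spotlight the selected website to $2^j$ individuals.

**Proposition 1.** *Under the spotlight algorithm, in every realization, the share of clicks on correct websites converges almost surely to $\mathcal P^*$. Moreover, for $N\ge2$,*
$$\sum_{n\le N}(\mathcal P^*-\mathcal P_n)\le C\log^4N,$$
*where $C$ depends on $(p,\mu,\gamma)$ but not on $M$ or $L$.*

Long-run efficiency now depends on $L$ only through which signal is in the majority, so AOF disappears. Efficiency is nondecreasing in $L$, so greater website accuracy $q$ cannot lower it ex ante.

Take the values $p=0.55$, $\mu=0.9$ and $\gamma=0.33$ used by GS, with a single incorrect website. Random ranking has efficiency about $0.78$. The limit of popularity ranking solves $R=F(t)$, and it tends to $p\mu=0.495$ as $M$ grows. The spotlight algorithm attains $0.955$. If instead most websites are wrong, random ranking gives about $0.25$ and the spotlight algorithm gives $0.595$.

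## 4 Reverse Popularity Ranking and the Speed of Learning

### 4.1 Limited Concentration

Spotlighting requires extreme rankings. A search engine may be unable to use them because attention is spread over many results, or may be barred from using them.

**Definition 2.** An algorithm has *budget* $h$ if each of its rankings satisfies
$$\sum_m(r_m-1/M)^2\le h.$$
Write $\sigma^2=Mh$. Let $\mathcal P_h^*$ be the largest probability of a correct click under any such ranking.

Thus $\sigma$ bounds the coefficient of variation of the weights. An informed search engine attains $\mathcal P_h^*\ge F(1+2\sigma)>d$.

Define the *polarization* of tastes by
$$\theta_\pm=\frac{\operatorname{Var}(b)}{d_\pm(1-d_\pm)}=\frac{\gamma^2p(1-p)+(1-\gamma)^2\mu(1-\mu)}{d_\pm(1-d_\pm)}\in(0,1).$$
The difficult splits are those with $\ell\approx d$. This is possible with a correct majority, and also with an incorrect one if $d_-\le\frac12$. Since $|d_--\frac12|<d_+-\frac12$, we have $\theta_-<\theta_+$. Accordingly, let $(d_*,\theta)=(d_-,\theta_-)$ if $d_-\le\frac12$, and $(d_*,\theta)=(d_+,\theta_+)$ otherwise. Set
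$$N^*=\frac{\log(1/h)}{\theta^2h}.$$

### 4.2 The Learning Threshold

**Proposition 2.** *Fix $(p,\mu,\gamma)$ and $\varepsilon\in(0,\frac12)$. Let $h\to0$ with $\sigma^2=Mh$ bounded away from zero.*

1. *For any content-blind algorithms with budget $h$, even ones that know $(p,\mu,\gamma)$, there are realizations with $\ell\to d_*$ along which*
$$\max_{n\le(1-\varepsilon)N^*}|\mathcal P_n-d|\to0.$$
2. *If $\sigma\le\frac14$, a content-blind algorithm with budget $h$, which knows only $M$, $h$ and $\theta$, achieves $\mathcal P_h^*-\mathcal P_n\to0$ uniformly over all realizations and all*
$$n\ge\frac{N^*}{1-10\sigma^2}.$$
3. *If $\sigma>\frac14$, the same holds for $n\ge90N^*/\varepsilon$, uniformly over realizations with $\varepsilon\le\ell\le1-\varepsilon$.*

For small $\sigma$, the gain over random ranking that can be guaranteed thus rises from none to all of the feasible gain at about
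$$\frac{\log M}{\theta^2\sigma^2}\quad\text{clicks per website.}$$
Part 3 shows that when neither signal is rare, the order of the cost depends on the permitted concentration and not on the number of websites. Polarization speeds up learning.

The intuition is as follows. When $\ell=d$, the uniform ranking produces uniform clicks and reveals nothing, like the uninformative price of McLennan (1984). Suppose that by chance one class has a small excess weight $\tau$. Its clicks rise by only about $(1-\theta)\tau$, so its click-through rate falls. Popularity ranking would remove this imbalance. To learn, the algorithm should enlarge it. After a click on $m$, it uses the *reverse popularity* update
$$\tilde r=r-s(\mathbf 1_m-r)-\kappa(r-\bar r).\tag{2}$$

The imbalance then grows at rate $s\theta-\kappa$. Click noise raises $\sum_m(r_m-1/M)^2$ to about $s^2/(2\kappa)$, which must not exceed $h$. The best choice is $s=\theta h$, with growth rate $\theta^2h/2$. At that rate, an imbalance of order $\sqrt h$ becomes visible after $N^*$ clicks. The classes can then be separated and Lemma 1 applied. Part 1 shows that no other use of the data is asymptotically faster.

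Feedback from clicks to rankings is essential to this speed.

**Corollary 1.** *If the first $N-1$ rankings are chosen independently of the clicks, the conclusion of Proposition 2(1) holds for all $n\le N$ whenever $N=o(h^{-2})$.*

## 5 Robustness

### 5.1 Ordered Lists and Unequal Appeal

Now let the search engine show a list in which position $i$ receives attention $e_i$, where $e_1>\dots>e_M>0$. Website $m$ has an unknown appeal $a_m>0$. In $v_{n,m}$, replace $1/[m]$ by the share of $a_m$ in the total appeal of its class. The website in position $i$ is clicked with probability proportional to $e_iv_{n,m}$. Equal appeals and geometric attention give Example A3 of GS. With unequal appeals, websites in the same class can have very different click rates.

**Proposition 3.**

1. *Let $M\ge5$. There is a content-blind algorithm, knowing only $M$, whose share of correct clicks converges almost surely to the maximum attainable by any list. This holds for all parameters, attention weights, appeals and realizations.*
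2. *Let $e_i=\psi(i/M)$ for a known positive, continuous, strictly decreasing $\psi$ on $[0,1]$. Let $1\le a_m\le\Lambda$ and $\varepsilon\le\ell\le1-\varepsilon$. There is a content-blind algorithm that names exactly the set of correct websites after $CM\log M$ clicks, with probability tending to one as $M\to\infty$. Its tuning constants and $C$ depend only on $(p,\mu,\gamma,\psi,\Lambda,\varepsilon)$.*

With equal appeals, the lists in part 2 are rankings with a budget of order $1/M$. So if $\varepsilon<d_*<1-\varepsilon$, Proposition 2 shows that the order $M\log M$ is optimal. By Corollary 1, experiments fixed in advance need at least order $M^2$.

### 5.2 Short-Lived Websites

Return to the model of Section 4, with signals drawn independently with accuracy $q$. After each click, let each website be replaced with probability $\delta$, independently, by a new one with a fresh signal. The algorithm observes the replacements.

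**Corollary 2.** *In the limit of Proposition 2, suppose $q=d_+$ and $\delta\ge(1+\varepsilon)\theta_+^2h$. Let $N=o(h^{-2})$. Under any content-blind algorithm with budget $h$, the ex ante probability of a correct click is $d_++o(1)$, uniformly over $n\le N$.*

At this accuracy, if websites average at most $1/((1+\varepsilon)\theta_+^2\sigma^2)$ clicks in their lifetime, information is lost faster than any algorithm can gather it. We do not prove a converse.

## 6 Conclusions

In the model of GS, the advantage of the fewer can be removed without reading any website. The clicks of naive individuals reveal both which websites agree and which are right, provided that the search engine varies its ranking and observes how demand responds. When rankings must stay close to uniform, an asymptotically fastest way to begin is to demote what is clicked. We have taken websites' reports as given and clicks as genuine. Whether these methods withstand strategic websites and click fraud remains open.

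# APPENDIX

We label the signals so that $\omega=1$. We write $\|\cdot\|$ for the Euclidean norm and "whp" for "with probability tending to one". Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters and on the lower bound for $\sigma$.

## A. Properties of the Click Function

Let $B_t=bt/(bt+1-b)$. Then $tF'(t)=\mathbb E[B_t(1-B_t)]$. Hence $\phi(t)=F(t)/\big(t(1-F(t))\big)$ satisfies
$$\frac{d\log\phi}{d\log t}=-\frac{\operatorname{Var}(B_t)}{F(t)(1-F(t))}<0.\tag{A.1}$$

Write $f(R,\ell)$ for $F(t)$ as a function of $R$ and $\ell$. For $d=d_\pm$,
$$f(d,d)=d,\qquad \partial_Rf(d,d)=1-\theta_\pm.\tag{A.2}$$
For $R\in(0,1)$, the equation $f(R,d)=R$ is equivalent to $\phi(t)=\phi(1)$, so its only solution is $R=d$. We can also rewrite (1) as
$$\rho_m=r_m\big(1+\xi(y_m-R)\big),\qquad \xi=\frac{f(R,\ell)-R}{R(1-R)}.\tag{A.3}$$

**Lemma A.1.** *Take either class. Its click probabilities at five distinct, known tilts in $(0,\infty)$, measured in its favor, determine whether it is correct. Consistent estimates of these probabilities determine this whp.*

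*Proof.* Let $\alpha$ and $\beta$ be the probabilities that $x_n$ and $z_n$ agree with the class. Its click probability is
$$F_{\alpha,\beta,\gamma}(t)=\alpha\beta+\frac{\alpha(1-\beta)\gamma t}{\gamma t+1-\gamma}+\frac{(1-\alpha)\beta(1-\gamma)t}{(1-\gamma)t+\gamma}.$$
Suppose $(\alpha',\beta',\gamma')\in[0,1]^3$ gives the same five values. The difference of the two functions has a numerator of degree at most four, so they coincide.

The true function is not constant, so $0<\gamma'<1$. Letting $t\to0$ and $t\to\infty$ gives $\alpha'\beta'=\alpha\beta$ and $(1-\alpha')(1-\beta')=(1-\alpha)(1-\beta)$. These are the two rejection rates, and Lemma 1 applies.

Given estimates, fit the parameters by least squares over $[0,1]^3$. By compactness and continuity, the fitted rejection rates are consistent. The inequalities in Lemma 1 are strict, so the decision is correct whp. ∎

## B. Proofs

**Proof of Lemma 1.** Let $\alpha=\mathbb P(x_n=y_K)$. It equals $p$ if the majority is right and $1-p$ otherwise. The majority class is rejected at rate $(1-\alpha)(1-\mu)$ and the minority class at rate $\alpha\mu$. The second rate exceeds the first by $\alpha+\mu-1\ge\mu-p>0$. Their sum is
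$$\tfrac12+2(\alpha-\tfrac12)(\mu-\tfrac12),$$
which is above $\frac12$ if the majority is right and below it otherwise. ∎

**Proof of Proposition 1.** An individual's values sum to one, and each positive value is at least $\gamma_0/M$, where $\gamma_0=\min(\gamma,1-\gamma)$. If she values the spotlighted website, she clicks elsewhere with probability at most $2^{1-k}/\gamma_0$. If she does not value it, she always clicks elsewhere.

Both classes are nominated except with probability $d^k+(1-d)^k$. For any fixed $\eta>0$, Hoeffding's inequality shows that all $k$ recorded fractions are within $\eta$ of their classes' rejection rates, except with probability $Ce^{-ck}$. For small $\eta$, Lemma 1 then implies that a correct website is selected. None of these constants depends on $M$ or $L$.

The loss in stage $j$ is therefore at most
$$k+k^2+C2^j(e^{-ck}+2^{-k})=O(j^3).$$
The first $N$ individuals span $O(\log N)$ stages, which gives the bound.

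By Borel–Cantelli, almost surely only finitely many selections are wrong. Steps 1 and 2 involve a vanishing fraction of individuals. The strong law for bounded martingale differences gives the almost sure limit. ∎

**Proof of Proposition 2, part 1.** Write $d=d_*$ and $v=d(1-d)$. Draw the $y_m$ independently with mean $d$. Until the last step, keep the distribution of $b$ fixed at the one with mean $d_*$, whatever the majority.

For a ranking $r$, put $u=r-\bar r$ and
$$\tau=R-\ell=\sum_mu_m(y_m-d).$$
By (A.2), $\xi$ is a smooth function of $(\tau,\ell)$ near $(0,d)$, with
$$\xi=-\theta\tau/v+O(\tau^2+|\ell-d|).$$

Fix a small $\eta>0$. Define an *auxiliary model* by (A.3), with $\xi$ evaluated after truncating both $\tau$ and $\ell-d$ to $[-B,B]$. For small enough $B$, this $\xi$ is Lipschitz and satisfies
$$|\xi|\le\eta,\qquad v^2\xi^2\le(\theta^2+\eta)\tau^2+C(\ell-d)^2.\tag{B.1}$$
Formula (A.3) still defines a probability vector. Note that $\mathbb E(\ell-d)^2\le1/M\le Ch$.

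Work in the auxiliary model. Let $\mathcal H_n$ consist of the algorithm's random seed and the first $n$ clicks. Define
$$\pi_{m,n}=\mathbb P(y_m=1\mid\mathcal H_n,y_{-m}),\qquad V_n=\sum_m\mathbb E(\pi_{m,n}-d)^2.$$
Thus $V_0=0$. In Steps 1 and 2, $r$ is the ranking shown to individual $n+1$, and $\pi_m=\pi_{m,n}$.

*Step 1: an imbalance requires information.* Both $u$ and $\tau-u_m(y_m-d)$ are determined by $(\mathcal H_n,y_{-m})$. Hence
$$\mathbb E[\tau u_m(y_m-\pi_m)]=\mathbb E[u_m^2\pi_m(1-\pi_m)].$$
Summing over $m$ and using $\|u\|^2\le h$ gives
$$\mathbb E\tau^2\le\frac h4+\mathbb E\Big[\tau\sum_mu_m(\pi_m-d)\Big]\le\frac h4+\frac12\mathbb E\tau^2+\frac12hV_n.$$
Therefore
$$\mathbb E\tau^2\le h(V_n+\tfrac12).\tag{B.2}$$

*Step 2: information requires an imbalance.* Fix $m$. Let $\rho^1,\rho^0$ be the click distributions when $y_m$ is set to $1$ and to $0$. By Bayes' rule,
$$\mathbb E[(\pi_{m,n+1}-\pi_m)^2\mid\mathcal H_n,y_{-m}]=\pi_m^2(1-\pi_m)^2\sum_{j:r_j>0}\frac{(\rho_j^1-\rho_j^0)^2}{\pi_m\rho_j^1+(1-\pi_m)\rho_j^0}.$$
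Each denominator is at least $(1-\eta)r_j$.

Changing $y_m$ changes each of $R,\ell,\tau$ by at most $w_m=r_m+1/M$. So, with $\xi$ evaluated at the realized $y$,
$$|\rho_j^1-\rho_j^0|\le r_j\big(|\xi|\,\mathbb 1\{j=m\}+Cw_m\big).$$
The sum over $j$ is thus at most $(r_m\xi^2+Cw_m^2)/(1-\eta)$.

Each $\pi_{m,n}$ is a martingale in $n$. Also $\sum_mw_m^2\le Ch$ and $\pi_m^2(1-\pi_m)^2\le v^2+|\pi_m-d|$. It follows that
$$V_{n+1}-V_n\le\frac{v^2\mathbb E\xi^2+\mathbb E\big[\xi^2\sum_mr_m|\pi_m-d|\big]}{1-\eta}+Ch.$$
Since $|\xi|\le\eta$ and $\|r\|^2\le h+1/M$, the second expectation is at most
$$\tfrac\eta2\big(\mathbb E\xi^2+(h+1/M)V_n\big).$$
Combining this with (B.1) and (B.2),
$$V_{n+1}\le\big(1+(\theta^2+C_0\eta)h\big)V_n+Ch,\tag{B.3}$$
where $C_0$ does not depend on $\eta$.

Let $N=\lfloor(1-\varepsilon)N^*\rfloor$. For small $\eta$, (B.3) gives $V_n\le Ch^{-1+\varepsilon/2}$ for $n\le N$. Index $\xi$ and $\tau$ by the individual who sees the ranking. Then (B.1) and (B.2) give
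$$\sum_{n<N}\mathbb E\xi_n^2=o(1/h).\tag{B.4}$$

*Step 3: no ranking is imbalanced.* Let $P$ be the auxiliary law of $(y,\mathcal H_{N-1})$. Let $P_0$ be its law when each click is instead drawn from the current ranking, regardless of $y$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P\|P_0)\le\sum_{n<N}\mathbb E\xi_n^2.$$

Fix $a\in(0,B]$ and let $\mathcal A=\{\max_{n\le N}|\tau_n|>a\}$. Under $P_0$ the rankings are independent of $y$, so Hoeffding's inequality gives $P_0(\mathcal A)\le2Ne^{-2a^2/h}$. By data processing and (B.4),
$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{2a^2/h-\log(2N)}\to0.$$

We have $\ell\to d$ in probability. When $|\ell-d|\le B$, the auxiliary and untruncated models coincide until $|\tau_n|$ first exceeds $B$. Thus, in the untruncated model,
$$\mathbb E\max_{n\le N}|f(R_n,\ell)-d|\to0.$$

Finally, consider the $y$ with $|\ell-d|\le M^{-1/3}$ whose majority induces the distribution of $b$ that we fixed. They have probability at least $\frac12-o(1)$. One of them satisfies the claim. ∎

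**Proof of Proposition 2, part 2.** We begin with the benchmark. Averaging weights within each class preserves the tilt and lowers $\|u\|$. Giving relative weight $t\ge1$ to a fraction $\ell$ of the websites has
$$M\|u\|^2=\frac{\ell(1-\ell)(t-1)^2}{(1+\ell(t-1))^2}.$$
Hence $\mathcal P_h^*=F(t_\sigma(\ell))$, where
$$t_\sigma(\ell)=1+\frac{\sigma}{\big(\sqrt{\ell(1-\ell)}-\sigma\ell\big)_+}\in[1+2\sigma,\infty].$$
As an extended-real function, $t_\sigma(\ell)$ is continuous in $\sigma>0$ and $\ell\in[0,1]$.

*The algorithm.* Let $n_0=\lceil M\sqrt{\log M}\rceil$ and $\Delta=(\log M)^{-1/8}$. To *probe* a ranking $r$, show it to $n_0$ individuals. From their click frequencies $\hat\rho$, compute
$$S=\{m:\hat\rho_m>r_m\},\qquad \hat g=\tfrac12\sum_m|\hat\rho_m-r_m|.$$

**Phase I.** Probe $\bar r$. If $\hat g\ge\Delta$, go to Phase III.

**Phase II.** Starting from $\bar r$, apply (2) after each click, with
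$$s=\theta h,\qquad \kappa=\tfrac12(1+9\sigma^2)\theta^2h\le s.$$
Follow each update by the rounding described below. Stop after $T=\lfloor N^*/(1-9.8\sigma^2)\rfloor$ clicks. Stop earlier if the new ranking would exceed the budget or a website of weight zero is clicked. Probe the average of $\bar r$ and the last ranking shown.

**Phase III.** Take $S$ from the last probe. For $i=0,\dots,4$, give its websites relative weight $1+i\sigma/2$ for $M$ individuals, and record the share of clicks in $S$. Use Lemma A.1 to select $S$ or its complement. From then on, give the selected set $\hat S$ relative weight $\min\{t_\sigma(|\hat S|/M),M\}$.

*Rounding.* Its purpose is to keep every weight in $\{0\}\cup[s,1]$, so that (2) produces no negative weight. Unclicked websites do not lose weight under (2). So $Z=\{j:\tilde r_j<s\}$ consists of the former zeros, now at $\kappa/M$, and possibly the clicked website. Its total weight $w$ is at most $2s$.

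Choose at most one member of $Z$, taking $j$ with probability $\tilde r_j/(2s)$. Give it weight $2s$ and set the others to zero. Restore the total to one by adjusting an unclicked website, picked before this lottery, with $|Mr_j-1|\le\frac12$. By the budget, all but $4\sigma^2M\le M/4$ websites satisfy this inequality. The adjusted weight remains at least $1/(2M)-2s\ge s$.

Given the click, the rounding perturbation $\zeta$ has mean zero and satisfies
$$\sum_j|\zeta_j|\le6s,\qquad \mathbb E\|\zeta\|^2\le4sw.\tag{B.5}$$

Every ranking shown respects the budget. Learning uses at most $T+2n_0+5M<N^*/(1-10\sigma^2)$ individuals for large $M$. To prove uniform convergence, take any sequence of realizations. Passing to a subsequence, assume that $\ell$ and $\sigma$ converge and that $d$ is constant.

*Step 1: probes.* Suppose $r_m\ge1/(2M)$ for all $m$, and let
$$g=|f(R,\ell)-R|=\tfrac12\sum_m|\rho_m-r_m|.$$
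Then $\mathbb E|\hat g-g|\le\sqrt{M/n_0}\le\Delta^2$.

If $g>0$, the ratio $\lambda=\rho_m/r_m$ is above one on one class and below one on the other, with $|\lambda-1|\ge g$. By Chebyshev's inequality, $\hat\rho_m$ falls on the wrong side of $r_m$ with probability at most
$$\frac{\lambda}{n_0r_m(\lambda-1)^2}\le\frac{4\Delta^4}{g^2}.$$
So if $g\ge\Delta/2$, the probe *separates* the classes: whp, $S$ contains a fraction $1-o(1)$ of one class and $o(1)$ of the other.

Let $g_0$ be the value of $g$ at $\bar r$. Phase II is run whp if $g_0<\Delta/2$, and skipped whp if $g_0>2\Delta$. It therefore suffices to show that its probe separates the classes when $g_0\le2\Delta$. In that case $\ell\to d$. By the definition of $\theta$, the actual polarization $\theta'$ is then at least $\theta$.

*Step 2: the drift.* In Phase II, $R_n$ has increments $O(h)$ and conditional mean increment $G(R_n)$, where
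$$G(R)=s\big(R-f(R,\ell)\big)-\kappa(R-\ell).$$
At $R=\ell=d$, (A.2) gives $G=0$ and
$$G'=s\theta'-\kappa\ge\tfrac12(1-9\sigma^2)\theta^2h.$$

Take a small constant $c_0$, and let $I=[\ell-2c_0,\ell+2c_0]$. For large $M$, the function $G$ has a zero $R^\circ=\ell+o(1)$, and on $I$,
$$G'\ge\varrho:=\tfrac12(1-9.5\sigma^2)\theta^2h.$$
On $I$ we also have $|\xi|\le Cc_0\le1$, and the increment of $R_n$ has conditional variance at least $ch^2$.

*Step 3: the budget holds until $R_n$ leaves $I$.* Let $Q=\|u\|^2$. Suppose $Q\le h$ and $R\in I$, so that $\rho_j\le2r_j$ and $\|r\|^2\le2/M$.

At most $\sigma^2M$ weights are zero, and at most $4\sigma^2M$ are below $2s$. The clicked website can belong to $Z$ only if its weight was below $2s$. This has probability at most $16s\sigma^2M\le\sigma^2$. Hence $\mathbb Ew\le2s\sigma^2$, and (B.5) gives $\mathbb E\|\zeta\|^2\le8\sigma^2s^2$.

The next deviation from $\bar r$ is $u'=(1-\kappa)u+s(r-\mathbf 1_m)+\zeta$. Since $\|r-\rho\|\le|\xi|\,\|r\|$, its squared norm $Q'$ satisfies
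$$\mathbb E[Q'-Q]\le s^2\Big(-(1+9\sigma^2)\frac Qh+1+8\sigma^2+Cc_0+o(1)\Big).$$
For small $c_0$, this is nonpositive on some band $(1-c)h\le Q\le h$.

The perturbation $\zeta$ is supported on websites with $|u_j|\le1/M$. Therefore
$$Q'-Q=-2su_m+O(M^{-2})=O(M^{-3/2}).$$
Moreover $\mathbb Eu_m^2\le2Q\max_jr_j=O(M^{-3/2})$. Each increment of $Q$ thus has second moment $O(M^{-7/2})$.

Over $T=O(M\log M)$ steps, the martingale part of $Q$ has variance $o(h^2)$. By Doob's inequality it is uniformly $o(h)$ whp. The jumps are also $o(h)$, so $Q$ cannot cross the band against its drift. Whp the budget holds up to and including the earlier of time $T$ and the exit from $I$.

*Step 4: $R_n$ leaves $I$ in time.* Let $D_n=R_n-R^\circ$, stopped when $R_n$ leaves $I$ or Phase II ends. Before stopping,
$$\mathbb E[D_{n+1}\mid\text{past}]=(1+\varrho_n)D_n$$
for a predictable $\varrho_n\ge\varrho$. The conditional mean of $D_n^2$ grows by at least $ch^2$ per step.

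Put $W=(\log M)^{1/4}$. By optional stopping, the expected time until the process stops or $|D_n|\ge W/\sqrt M$ is $O(MW^2)$. Whp this happens at a time $n_1\le M(\log M)^{3/4}$.

If the process has not stopped by then, the sequence
$$D_n\Big/\prod_{i=n_1}^{n-1}(1+\varrho_i),\qquad n\ge n_1,$$
stopped in the same way, is a martingale. Its total variance is at most
$$Ch^2\sum_{i\ge0}(1+\varrho)^{-2i}=O(1/M).$$
By Doob's inequality, with probability $1-O(W^{-2})$,
$$|D_n|\ge\frac{W}{2\sqrt M}(1+\varrho)^{n-n_1}$$
until the process stops. Since $|D_n|\le1$, it stops by time
$$n_1+\frac{\log M}{2\log(1+\varrho)}+1=\frac{(1+o(1))N^*}{1-9.5\sigma^2}<T.$$
By Step 3, whp it stops by leaving $I$ within the budget.

*Step 5: the imbalance persists.* Throughout Phase II, the martingale part of $R_n$ has variance $O(Th^2)=o(1)$. On the bands $c_0\le|R-\ell|\le2c_0$ the drift points away from $\ell$. As in Step 3, whp $R_n$ does not cross back.

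The ranking that is probed thus has $|R-\ell|\ge c_0/2$ and $R\in[\ell/2,(1+\ell)/2]$. The only interior solution of $f(R,d)=R$ is $d$, so $g$ is bounded away from zero. By Step 1, the probe separates the classes.

*Step 6: Phase III.* Suppose a set contains fractions $\alpha_1$ and $\alpha_0$ of the two classes and receives relative weight $t$. The tilt toward the first class is
$$\frac{t\alpha_1+1-\alpha_1}{t\alpha_0+1-\alpha_0}.$$
As $\alpha_1\to1$ and $\alpha_0\to0$, the five recorded shares consistently estimate that class's click probabilities at the five intended tilts. By Lemma A.1, whp $\hat S$ approximates the correct class.

The same formula shows that the final tilt has the same limit as $t_\sigma(\ell)$, whether that limit is finite or infinite. Since $F$ is continuous on $[0,\infty]$, the claim follows. ∎

**Proof of Proposition 2, part 3.** Draw a uniformly random panel of $M'=\min\{M,\lceil2/(\varepsilon h)\rceil\}$ websites. Run the learning phases on the panel with $\sigma=\frac14$, giving other websites weight zero. This respects the budget. If $M'=M$, then $\|u\|^2\le1/(16M)\le h$. Otherwise $\|r\|^2\le17/(16M')\le h$.

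The panel's share of correct websites is $\ell+o(1)$ whp. So the true tilt equals the tilt within the panel times a fixed factor $1+o(1)$. This changes none of the limits in Steps 1–6. A set $\hat S$ approximating the panel's correct class is therefore found within
$$\frac{128\,M'\log(16M')}{3\theta^2}<\frac{90N^*}{\varepsilon}$$
clicks, for small $h$.

If $M'=M$, then $\sigma$ is bounded, and we finish as in Step 6 with the actual $\sigma$. Otherwise $|\hat S|\ge1/h$ whp. In that event, show the uniform ranking on $\hat S$, which respects the budget and has tilt tending to infinity. In the remaining event, show $\bar r$. ∎

**Proof of Corollary 1.** In the proof of Proposition 2(1), the first $N-1$ rankings are now independent of $y$. So $\mathbb E\tau_n^2\le h$ and $\mathbb E\xi_n^2\le Ch$ for $n<N$. Thus (B.4) holds for $N=o(h^{-2})$, and Step 3 applies. ∎

**Proof of Proposition 3.** Let $A_y$ be the total appeal of class $y$, and $i(m)$ the position of $m$. Put
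$$\bar e_y=\sum_{m:y_m=y}\frac{a_m}{A_y}e_{i(m)},\qquad t=\frac{\bar e_1}{\bar e_0}.$$
For $m$ in class $y$,
$$\rho_m=e_{i(m)}\frac{a_m}{A_y}\lambda_y,\qquad \lambda_1=\frac{F(t)}{\bar e_1},\qquad\lambda_0=\frac{1-F(t)}{\bar e_0}.\tag{B.6}$$
In particular $\lambda_1/\lambda_0=\phi(t)$.

*Part 1.* An *environment* consists of the set of correct websites and $(p,\mu,\gamma,e,a)$. Suppose two environments give the same click probabilities under every list. Since $M\ge5$, some two websites share a class in both. Placing them in positions $i,j$ and then swapping them identifies $e_i/e_j$ by (B.6). So attention agrees up to scale.

Moving one class from the bottom to the top by adjacent swaps produces at least $L(M-L)+1\ge5$ distinct tilts. By (A.1) and (B.6), two websites share a class exactly when the ratio of their values of $\rho_m/e_{i(m)}$ is the same for all lists. Thus the classes agree, as do the relative appeals within each class, and hence the tilts. By Lemma A.1, both environments have the same correct class.

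Write the space of environments as an increasing union of compact sets $\Theta_1,\Theta_2,\dots$. In stage $j$, show each list to $j^3$ individuals. Almost surely, all click frequencies are within $1/j$ of their probabilities for all large $j$.

Select an environment that fits to this accuracy from the first $\Theta_i$ containing one, choosing arbitrarily if none does. Eventually the selections lie in a fixed compact set. Each limit point generates the true click probabilities, so it has the true set of correct websites. There are finitely many such sets, so the selected one is eventually right.

Show the next $2^j$ individuals the list with the highest observed share of clicks on that set. This list is eventually optimal. The strong law for bounded martingale differences completes the proof.

*Part 2.* All $\bar e_y$, $t$ and $\lambda_y$ lie in a fixed compact subset of $(0,\infty)$. Start with any list and proceed in rounds. We will choose a large constant $k$, and then a large constant $k'$.

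In each round, show the current list and its reversal to independent Poisson numbers of individuals, each with mean $k'M$. Retain a click in position $i$ with probability $e_M/e_i$. By (B.6), the retained counts are independent Poisson variables. For a website in class $y$, their means under the two lists are at least $ck'$ and stand in the ratio $\lambda_y:\lambda_y'$. Primes on $\lambda$ and $t$ refer to the reversal.

If a website has at least $k$ retained clicks, sample $k$ of them. Its *score* is the number that came from the unreversed list. Choose $k'$ so that each website has a score with probability at least $\frac12$. Whatever its appeal, its score is binomial with parameters $k$ and
$$\nu_y=\frac{\lambda_y}{\lambda_y+\lambda_y'}.$$
The log-odds of $\nu_1$ and $\nu_0$ differ by $\log\phi(t)-\log\phi(t')$. So (A.1) gives
$$|\nu_1-\nu_0|\ge c|\log(t/t')|.\tag{B.7}$$

For the next list, shuffle the websites uniformly and pair position $i$ with position $M+1-i$. In each pair, put the higher score on top. Toss a coin if there is a tie or a missing score.

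Condition on the past rounds and the pairing. The orientations $o_i\in\{-1,1\}$ are independent, and they are fair for pairs within a class. For a mixed pair, let $o_i=1$ mean that the correct website is on top. Then $\mathbb Eo_i$ equals $\chi$ times a number in $[\frac14,1]$, where
$$\chi=\mathbb E\operatorname{sign}(X_1-X_0)$$
for independent $X_y\sim\operatorname{Bin}(k,\nu_y)$.

This polynomial vanishes when $\nu_1=\nu_0$ and increases strictly in $\nu_1$. At $\nu_1=\nu_0=\nu$, its derivative in $\nu_1$ is
$$\frac{\mathbb E|X_1-X_0|}{2\nu(1-\nu)}\ge c\sqrt k.$$
By compactness, there is $c_k>0$ such that
$$|\chi|\ge\min\{c_k,\;c\sqrt k\,|\nu_1-\nu_0|\},\tag{B.8}$$
where $c$ does not depend on $k$.

Under the new list and its reversal, $\bar e_y=E_y\pm Y_y$, where $E_y$ depends only on the pairing. Set $Y=Y_1/E_1-Y_0/E_0$. The derivative of $\log\frac{1+x}{1-x}$ is at least two, so the new tilts satisfy $|\log(t/t')|\ge2|Y|$.

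We have $Y=\sum_iw_io_i$ with $|w_i|\le C/M$. For a mixed pair with correct website $m$ and incorrect website $m'$,
$$w_i=\frac{e_i-e_{M+1-i}}2\left(\frac{a_m}{A_1E_1}+\frac{a_{m'}}{A_0E_0}\right).$$
This is positive, and it is at least $c/M$ for $i\le M/4$. By Chebyshev's inequality, at least $cM$ of the pairs with $i\le M/4$ are mixed, with probability $1-O(1/M)$.

On that event, (B.7) and (B.8) show that for a large fixed $k$,
$$|\mathbb EY|\ge\min\{c_1,\;3|Y_{\rm old}|\},\qquad \frac cM\le\operatorname{Var}(Y)\le\frac CM.$$
Here $c_1>0$ is a constant and $Y_{\rm old}$ is the previous value, taken as zero initially. The lower variance bound holds because each pair is decided by a coin with probability bounded away from zero.

Fix a large $W$. By the Berry–Esseen theorem, each round gives $|Y|\ge W/\sqrt M$ with probability at least $c(W)>0$, whatever the mean. Whp this occurs within $\log M$ rounds.

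If $|Y_{\rm old}|\ge x$ and $x\le c_1/3$, Chebyshev's inequality gives $|Y|\ge2x$ except with probability $C/(Mx^2)$. Apply this with $x=\min\{2^jW/\sqrt M,c_1/3\}$ for $j=0,1,\dots$. After $\lceil2\log M\rceil$ rounds in all, $|Y|\ge c_1/3$ except with probability $C/W^2+o(1)$. Since $W$ is arbitrary, this holds whp.

Now $|\nu_1-\nu_0|\ge c$. Run one more round with $k$ and $k'$ equal to sufficiently large multiples of $\log M$. By Chernoff bounds, whp every website has a score, and each score divided by $k$ is within $|\nu_1-\nu_0|/5$ of its mean. The largest gap between scores then separates the classes exactly.

Finally, choose five sets of positions for one class so that the ratios of mean attention inside and outside them have five fixed, distinct limits. This is possible because adjacent swaps move the ratio from below $1-c$ to above $1+c$ in steps of size $o(1)$. Fill each class's positions at random. Since appeals are bounded, the tilts converge in probability to these ratios. Show each list to $M$ individuals and apply Lemma A.1. Whp the total number of clicks is $O(M\log M)$. ∎

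**Proof of Corollary 2.** Repeat the proof of Proposition 2(1) with $(d_+,\theta_+)$. Let $y$ contain the signals of all past, present and future websites, and include past replacements in the history. Define $\pi_{m,n}$ for the current occupant of slot $m$, conditioning on all other signals.

A replacement resets this probability to $d_+$. So the right side of (B.3) is multiplied by $1-\delta$. For small $\eta$,
$$V_{n+1}\le(1-\tfrac12\varepsilon\theta_+^2h)V_n+Ch.$$
Thus $V_n$ is bounded, $\mathbb E\xi_n^2=O(h)$, and (B.4) holds for $N=o(h^{-2})$.

By Hoeffding's inequality and a union bound, whp the share of correct websites is $d_++o(1)$ at all these dates. In particular, the majority is always right. Step 3 gives the claim. ∎
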